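# Polynomial Time Sampling of Continuous k-DPPs with Gaussian, Rational Quadratic and Matérn Kernels on Convex Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial time algorithm for approximately sampling a continuous $k$-determinantal point process with a Gaussian kernel on a convex body, with no assumption on the spectrum. The body is given by a membership oracle, and real arithmetic is exact. The running time is polynomial in $k$, the dimension, the inverse total variation error, and the logarithms of the inner and outer radii of the body measured in bandwidths. The same holds for rational quadratic and Matérn kernels with a fixed shape parameter. The previous bound, due to Rezaei and Oveis Gharan, is inversely proportional to the tail of the spectrum, and for the Gaussian kernel it is exponential in $k$ already on an interval. We also obtain a polynomial time approximation scheme for the normalizing constant.

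## 1. Introduction

Determinantal point processes (DPPs) originated as a model of fermions (Macchi, 1975) and are now a standard model of diversity in machine learning (Kulesza & Taskar, 2012). On continuous domains they serve as repulsive priors (Affandi et al., 2013) and provide near-optimal nodes for kernel interpolation and quadrature (Belhadji et al., 2020).

Let $\mu$ be the uniform probability measure on $\Omega\subset\mathbb R^d$, and let $L$ be a positive definite kernel with $L(x,x)=1$. For a finite set $S$, write $\det_L(S)=\det[L(x,y)]_{x,y\in S}$. The *$k$-DPP* is the distribution on $k$-subsets of $\Omega$ with density proportional to $\det_L(S)$. Define
$$v_S(x)=\frac{\det_L(S\cup\{x\})}{\det_L(S)},\qquad z_S=\int v_S\,d\mu ,$$
with $v_S=0$ on $S$. The function $v_S$ is the variance of a Gaussian process conditioned on its values on $S$. We call $v_S\mu/z_S$ the *conditional distribution* given $S$.

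Rezaei & Oveis Gharan (2019) proved that the Gibbs sampler reduces sampling a $k$-DPP to polynomially many draws from conditional distributions. They implement each draw by rejection from $\mu$, with expected cost at most $1/\Lambda_k$. Here $\Lambda_k=\sum_{i\ge k}\lambda_i$, and $\lambda_0\ge\lambda_1\ge\cdots$ are the eigenvalues of $L$ on $L^2(\mu)$. They ask how to simulate the chain efficiently for larger classes of kernels.

The missing case is an important one. The error bounds for DPP quadrature are governed by the same spectral tail, so the sampler is slow exactly when its output is most useful. Epperly & Moreno (2023) call this the *curse of smoothness*. We remove it for the standard radial kernels on all convex bodies.

### 1.1. Results

We consider mixtures of Gaussian kernels,
$$L(x,y)=\mathbb E\,e^{-\tau|x-y|^2/2},$$
where $\tau$ is a positive random variable with tail $T(t)=\mathbb P(\tau\ge t)$. Lengths are measured in bandwidths, meaning that $1$ is a median of $\tau$.

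**Definition 1.1.** Let $\kappa\ge2$. The kernel is *$\kappa$-regular* if one of the following holds:

- (light tail) $T(\kappa t)\le T(t)^2$ for all $t>0$;
- (heavy tail) $T(2t)\ge T(t)/\kappa$ for all $t>0$.

The Gaussian kernel is $2$-regular. Rational quadratic kernels and Matérn kernels, including the Laplace kernel, are regular with $\kappa$ depending only on the shape parameter (Section 2.1). An arbitrary invertible bandwidth matrix is handled by a linear change of variables.

The domain $\Omega$ is a convex body given by a membership oracle, a point $x_0$ and a number $D\ge2$ such that $B(x_0,1/D)\subseteq\Omega\subseteq B(x_0,D)$. Running time counts oracle calls, exact kernel evaluations, real arithmetic operations, and draws of uniform and Gaussian random numbers.

**Theorem 1.1.** *Fix $\kappa$. For every $\kappa$-regular kernel and every such $\Omega$, a sample within total variation distance $\varepsilon$ of the $k$-DPP can be generated in time $\mathrm{poly}(k,d,\log D,1/\varepsilon)$. The polynomial depends only on $\kappa$.*

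The theorem follows from a conditional sampler that works for every set $S$.

**Theorem 1.2.** *In the setting of Theorem 1.1, let $S\subset\Omega$ have at most $k$ points. In time $\mathrm{poly}(k,d,\log D,1/\varepsilon)$ one can sample the conditional distribution given $S$ within total variation distance $\varepsilon$. In the same time one can estimate $z_S$ within a factor $1\pm\varepsilon$, with probability at least $1-\varepsilon$.*

**Applications.** Applying Theorem 1.2 successively, starting from $S=\emptyset$, approximately samples the randomly pivoted Cholesky nodes of Epperly & Moreno (2023) in polynomial time. We can also evaluate the likelihood of a $k$-DPP.

**Corollary 1.3.** *In the setting of Theorem 1.1, the constant $\int\det_L(x_1,\dots,x_k)\,d\mu^{\otimes k}$ can be estimated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time $\mathrm{poly}(k,d,\log D,1/\varepsilon)$.*

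A better rejection constant would not give Theorem 1.1. Neither would running a discrete DPP on uniform samples.

**Proposition 1.4.** *Let $d\ge2$, $k=4d$, and let $L$ be Gaussian. There is a convex body with $\log D\le\mathrm{poly}(d)$ on which any algorithm that selects its output from $N$ uniform samples, and has total variation error at most $1/4$, needs $N\ge2^{d-1}$.*

**Techniques.** Rejection from $\mu$ is slow only if $z_S$ is tiny. We show that a tiny $z_S$ forces $\Omega$ to have only about $\log k$ wide directions, counted jointly over all relevant scales (Section 3). Fixing these directions and as many random ones leaves thin slices, on which $v_S$ is close to a polynomial of lower degree. We fix them in several rounds, using a dilation of the marginal of the current slice as the proposal (Section 4). The joint count keeps the product of the losses polynomial (Section 5).

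### 1.2. Comparison with Previous Work

Spectral samplers (Hough et al., 2006) need the eigenfunctions of the kernel. They work well when an orthonormal basis is explicit, as for product ensembles on a cube (Gautier et al., 2019), but no such basis is available on a general convex body. The low rank methods of Affandi et al. (2013) need closed-form integrals. Fast samplers for discrete DPPs (Dereziński et al., 2019; Anari et al., 2022) preprocess the ground set, and a grid in $\Omega$ has exponential size.

The closest works are the kernel-only samplers of Rezaei & Oveis Gharan (2019) and Epperly & Moreno (2023). Their running time bounds are proportional to the inverse spectral tail. The second paper also tunes the rejection constant by nonconvex optimization, but its proposals remain uniform in our setting.

For polynomial spaces on general domains, Cohen & Dolbeault (2020) construct sampling densities at a cost governed by bounds on Christoffel functions. On an interval, Avron et al. (2019) bound the leverage scores of all stationary kernels. To our knowledge, no earlier algorithm samples Gaussian $k$-DPPs on general convex bodies in time polynomial in both $k$ and $d$.

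Several of our ingredients come from elsewhere. Lemma 3.1 is a form of the small ball estimate that accompanies the slicing theorem (Klartag & Lehec, 2024; Bizeul, 2025). The operator in Lemma 3.2 is the noiseless amplifier of quantum optics (Ralph & Lund, 2009). Lemma 4.1 is in the spirit of the diameter bounds for random sections of Milman (1985). Our proposal is a version of the stretch move of Goodman & Weare (2010). Proposition 1.4 uses the flat limit of DPPs (Barthelmé et al., 2023).

## 2. Background

The letters $C,c$ denote positive constants that depend at most on $\kappa$ and may change from line to line. We write $\log_+x=\max(0,\log x)$. A *slice* of $\Omega$ parallel to a subspace $E$ is a set $\Omega\cap(x+E)$. Its volume is taken in dimension $\dim E$, and a point has volume $1$. The uniform probability measure on a slice $K$ is $\mu_K$.

In the analysis we place the centroid of $\Omega$ at the origin. We use an orthonormal basis and numbers $a_1,\dots,a_d>0$ such that
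$$\tfrac12\,\mathrm{diag}(a_j^2)\preceq\mathrm{Cov}(\mu)\preceq\mathrm{diag}(a_j^2).\tag{1}$$
These can be found in polynomial time with high probability (Kannan et al., 1997).

### 2.1. Continuous k-DPPs and Regular Kernels

**Theorem 2.1** (Rezaei & Oveis Gharan, 2019, Theorem 1.3). *A sample within total variation distance $\varepsilon$ of a continuous $k$-DPP can be generated using $O(k^5\log(k/\varepsilon))$ draws from conditional distributions given sets of fewer than $k$ points.*

Theorem 1.1 follows from Theorems 2.1 and 1.2, by making the error of each draw inverse polynomially small. From now on we fix $S$ and write $v=v_S$ and $z=z_S$.

Both conditions of Definition 1.1 are invariant under rescaling $\tau$. We check them for the three families.

- For the Gaussian kernel, $\tau$ is constant, so the tail is light.
- For the rational quadratic kernel with exponent $\alpha$, $\tau$ has a gamma distribution of shape $\alpha$. The variable $\tau^{\min(1,\alpha)}$ has a log-concave density, hence a log-concave tail function. So the tail is light with $\kappa=2^{\max(1,1/\alpha)}$.
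- For the Matérn kernel of smoothness $\alpha$, $1/\tau$ has a gamma distribution of shape $\alpha$. A change of variables gives $T(2t)\ge2^{-\alpha}T(t)$, so the tail is heavy.

Let $g$ be a standard Gaussian vector independent of $\tau$, and put $\phi(x)=e^{i\sqrt\tau\,g\cdot x}\in L^2(\tau,g)$. Then $L(x,y)=\langle\phi(x),\phi(y)\rangle$. Let $F(x)$ be the projection of $\phi(x)$ onto the orthogonal complement of $\phi(S)$. Then $v=|F|^2\le1$.

Fix a point $o$, an integer $m\ge1$ and $t_*>0$. Replace $\phi$ by $0$ on the event $\tau\ge t_*$, and by its Taylor polynomial of degree $m-1$ at $o$ otherwise. Projecting gives a vector-valued polynomial $P$. Since $\mathbb E g_1^{2m}\le2^mm!$,
$$|F(x)-P(x)|^2\le T(t_*)+\frac{(2|x-o|^2)^m}{m!}\,\mathbb E[\tau^m;\ \tau<t_*].\tag{2}$$

Let $z(t)$ be the value of $z_S$ for the kernel $e^{-t|x-y|^2/2}$. The number $v(x)$ is the minimum of a quadratic function of the interpolation coefficients, and this function is linear in the kernel. Hence $z\ge\mathbb E\,z(\tau)$. Consequently, in any unit of length for which $T(1)>0$,
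$$z(t)\le z/T(1)\quad\text{for some }t\ge1.\tag{3}$$

### 2.2. Log-Concave Distributions

Linear images and convolutions of log-concave distributions are log-concave. Let $f$ be a log-concave probability density on $\mathbb R^n$, and let $X\sim f$. We use five facts.

**(F1)** $\int\sqrt f\le2^n\|f\|_\infty^{-1/2}$. This follows by integrating $\sqrt{f(y)f(y_0)}\le f((y+y_0)/2)$ over $y$.

**(F2)** (Borell, 1974.) If $Q$ is symmetric and convex, and $\mathbb P(X\in Q)=\theta>1/2$, then $\mathbb P(X\notin tQ)\le\big(\frac{1-\theta}{\theta}\big)^{(t+1)/2}$ for $t\ge1$.

**(F3)** (Carbery & Wright, 2001.) If $P$ is a polynomial of degree at most $m$ with values in a Hilbert space, then $\mathbb E|P(X)|^4\le C^m(\mathbb E|P(X)|^2)^2$.

**(F4)** (The slicing theorem of Klartag & Lehec, 2024, with Fradelizi, 1997.) For a universal constant $C_0$, $\|f\|_\infty\le C_0^n(\det\mathrm{Cov}X)^{-1/2}$.

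**(F5)** (Knothe, 1957; McCann, 1997.) Uniform points $X_0,X_1$ of convex bodies $K_0,K_1\subset\mathbb R^n$ can be coupled so that, for all $\lambda\in[0,1]$, the density of $(1-\lambda)X_0+\lambda X_1$ is at most $\mathrm{vol}(K_0)^{\lambda-1}\mathrm{vol}(K_1)^{-\lambda}$.

## 3. Small Conditional Variance Forces Few Wide Directions

**Lemma 3.1.** *If $U$ is log-concave and $\mathrm{Cov}(U)\succeq\mathrm{diag}(b_j^2)$, then, with universal constants,*
$$\mathbb E\,e^{-|U|^2}\le C\exp\Big(-c\sum_j\log(1+b_j^2)\Big).$$

*Proof.* Let $H=\max(4,\pi^2C_0^4)$. Make each index with $b_j^2\ge H$ a block by itself. Group the other indices greedily into blocks on which the sum of $b_j^2$ lies in $[H,2H)$. The sum over the leftover indices is less than $H$. Call the blocks $I_1,\dots,I_n$, and put $\sigma_i^2=\sum_{j\in I_i}b_j^2$.

For independent random signs $\epsilon_j$, let $\xi_i=\sum_{j\in I_i}\epsilon_jU_j$. Since $\mathbb E_\epsilon|\xi|^2\le|U|^2$, Jensen's inequality gives $e^{-|U|^2}\le\mathbb E_\epsilon e^{-|\xi|^2}$. For fixed signs, $\xi$ is log-concave with covariance at least $\mathrm{diag}(\sigma_i^2)$. By (F4),
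$$\mathbb E\,e^{-|\xi|^2}\le\prod_i\frac{C_0\sqrt\pi}{\sigma_i}\le\prod_i\sigma_i^{-1/2}.$$
Finally, $\sum_{j\in I_i}\log(1+b_j^2)\le C\log\sigma_i$ for both kinds of block, and the leftover indices contribute at most $H$. ∎

The next lemma says that if $k$ points explain the kernel very accurately, then $k$ vectors still explain a constant part of it after the domain is magnified. This limits the size of the magnified domain.

**Lemma 3.2.** *Suppose $z(t)\le e^{-u}$ for some $t\ge1$ and $u\ge6$. There is a universal constant $C_1$ such that, for all $b_1,\dots,b_d\ge0$,*
$$\sum_jb_j^2\log_+\frac{b_j^2}{a_j^2}\le\frac u8\quad\Longrightarrow\quad\sum_j\log(1+b_j^2)\le C_1\log(2k).$$
*In particular, taking $b_j=a_j$ gives $\sum_ja_j^2\le(2k)^{C_1}$.*

*Proof.* Let $\psi(x)=e^{-|x|^2/2}(x^\alpha/\sqrt{\alpha!})_{\alpha\in\mathbb N^d}\in\ell^2$. Then $\langle\psi(x),\psi(y)\rangle=e^{-|x-y|^2/2}$. The squared coordinates of $\psi(x)$ form the law of independent Poisson variables $\alpha_j$ with means $x_j^2$.

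Let $G$ be diagonal with $G_j=\max(\sqrt t,b_j/a_j)$, and put $\omega_j=G_j/\sqrt t\ge1$. If $\omega_j>1$, then $G_ja_j=b_j$ and $\omega_j\le b_j/a_j$. Hence $\sum_jG_j^2a_j^2\log\omega_j^2\le u/8$. Define
$$\mathcal A=\Big\{\alpha:\sum_j\alpha_j\log\omega_j^2\le u/2\Big\}.$$
Let $X\sim\mu$. By (1) and Markov's inequality, the part of $\psi(GX)$ outside $\mathcal A$ has expected squared norm at most $1/4$.

Let $\mathcal D$ be the diagonal operator with entries $1_{\mathcal A}(\alpha)\,\omega^\alpha$, so that $\|\mathcal D\|^2\le e^{u/2}$. The part of $\psi(Gx)$ inside $\mathcal A$ equals
$$e^{-(|Gx|^2-t|x|^2)/2}\;\mathcal D\psi(\sqrt t\,x),$$
and the scalar factor is at most $1$. Let $V$ be the span of the vectors $\mathcal D\psi(\sqrt t\,s)$, $s\in S$. The mean squared distance from $\psi(\sqrt tX)$ to the span of $\psi(\sqrt tS)$ is $z(t)$. Therefore
$$\big(\mathbb E\,\mathrm{dist}(\psi(GX),V)^2\big)^{1/2}\le\tfrac12+e^{u/4}e^{-u/2}\le\tfrac34 .$$

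Let $\rho=\mathbb E\,\psi(GX)\psi(GX)^{\top}$. The compression of $\rho$ to $V$ has trace at least $7/16$, and $\dim V\le k$. By Cauchy–Schwarz, $\mathrm{tr}\rho^2\ge1/(6k)$. On the other hand, $\mathrm{tr}\rho^2=\mathbb E\,e^{-|G(X-X')|^2}$ for an independent copy $X'$. By (1), $\mathrm{Cov}(G(X-X'))\succeq\mathrm{diag}(b_j^2)$. Lemma 3.1 completes the proof. ∎

## 4. Slicing the Domain

### 4.1. Slices Are Thin

For $s>0$, the effective number of directions with variance above $s$ is
$$d(s)=\sum_j\min(1,a_j^2/s).$$
For a slice $K$, let $e_R(K)=\min_o\mu_K\{x:|x-o|>R\}$.

**Lemma 4.1.** *Let $n\ge d(s)$ be a positive integer, let $J=\{j:a_j^2\ge s\}$, and let $\Gamma$ be an $n\times d$ standard Gaussian matrix. Put $E=\{x:x_J=0,\ \Gamma x=0\}$, which has codimension at most $2n$. Let $\beta\in(0,1/2)$ and $u\ge n$. With probability at least $1-2\beta$ over $\Gamma$, every subspace $\tilde E\subseteq E$ satisfies*
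$$\mathbb E_{X\sim\mu}\,e_R\big(\Omega\cap(X+\tilde E)\big)\le e^{-u},\qquad R=C\beta^{-3/2}\,u\sqrt{s/n}.$$

*Proof.* Subdividing a slice cannot increase the average of $e_R$, since each part can keep the same center. So we may take $\tilde E=E$. Let $E'=\{x:x_J=0\}$. If $\dim E'\le n$, then $E=\{0\}$ almost surely and there is nothing to prove.

Let $h$ be the density of the difference $U$ of two independent samples from $\mu$. It is even, log-concave and continuous. Let $h'$ and $h''$ be its restrictions to $E'$ and $E$, normalized to be probability densities. Put $\varrho=2\sqrt{ns}$.

*Fixing the wide coordinates.* By (1), $\mathbb E|U_{J^c}|^2\le2ns$, so $|U_{J^c}|\le\varrho$ with probability at least $1/2$. Let $h_0$ and $h_1$ be the marginals on $\mathbb R^J$ of $h$ and of $h\cdot1\{|x_{J^c}|\le\varrho\}$. Both are even and log-concave, so both are largest at $0$. By (F1),
$$\tfrac12\le\int h_1\le\sqrt{h_1(0)}\int\sqrt{h_0}\le2^n\sqrt{h_1(0)/h_0(0)} .$$
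Thus $U'\sim h'$ satisfies $\mathbb P(|U'|\le\varrho)=h_1(0)/h_0(0)\ge4^{-n-1}$.

*Fixing the random coordinates.* Regard $\Gamma$ as a map on $E'$. For an open set $O\subseteq E'$, let
$$\Phi(O)=\det(\Gamma\Gamma^\top)^{-1/2}\int_{E\cap O}h'.$$
This is the value at $0$ of the density of $\Gamma U'$ on the event $U'\in O$. That density is lower semicontinuous, so $\Phi(O)$ is at most the lower limit of its averages over small balls. For a fixed $x$ with $|x|>R_0$, the vector $\Gamma x$ has density at most $(2\pi R_0^2)^{-n/2}$. Fatou's lemma and Markov's inequality now give, with probability at least $1-\beta$,
$$\Phi(\{|x|>R_0\})\le\beta^{-1}(2\pi R_0^2)^{-n/2}.$$

Also with probability at least $1-\beta$, we have $\mathbb E\big[|\Gamma U'|^2\,\big|\,|U'|\le\varrho\big]\le n\varrho^2/\beta$. In that case $\Gamma U'$ lies in the ball of radius $\varrho\sqrt{2n/\beta}$ with probability at least $4^{-n}/8$. This ball has volume at most $(4\pi e\varrho^2/\beta)^{n/2}$. The density of $\Gamma U'$ is largest at $0$, so
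$$\Phi(E')\ge\tfrac18\,4^{-n}(4\pi e\varrho^2/\beta)^{-n/2}.$$
Dividing the two bounds, with $R_0=C\beta^{-3/2}\varrho$, shows that $h''$ gives mass at most $e^{-6n}/2$ to $\{|x|>R_0\}$. By (F2), it gives mass at most $e^{-3(u+n)}$ to $\{|x|>R\}$, where $R=(u/n)R_0$.

*Returning to slices.* Let $f$ be the marginal of $\mu$ on $E^\perp$. Let $\chi(y)$ be the probability that two independent uniform points of the slice over $y$ are more than $R$ apart. The value of $e_R$ on that slice is at most $\chi(y)$.

By Fubini's theorem, $h''$ is the law of the difference of two such points when $y$ has density proportional to $f^2$. Hence $\int f^2\chi\le e^{-3(u+n)}\|f\|_\infty$. Hölder's inequality and (F1) give
$$\int f\chi\le\Big(\int f^2\chi\Big)^{1/3}\Big(\int\sqrt f\Big)^{2/3}\le e^{-(u+n)}2^{4n/3}\le e^{-u}.\qquad∎$$

### 4.2. Choosing a Slice

Let $K$ be a slice. Put $\bar v(K)=\int v\,d\mu_K$ and $\nu_K=v\mu_K/\bar v(K)$. Call $K$ *$(m,\delta)$-good* if there are a convex set $K'\subseteq K$ with $\mu_K(K')\ge1/2$ and a polynomial $P$ of degree at most $m$ such that
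$$\int|F-1_{K'}P|^2\,d\mu_K\le\delta\,\bar v(K).$$

Let $Y$ be the orthogonal projection onto an $n$-dimensional subspace parallel to $K$. Let $f$ and $f_\nu$ be the densities of $Y$ under $\mu_K$ and $\nu_K$. For $\gamma\ge1$ and a center $o$ with $f(o)>0$, the dilated marginal is
$$q_o(y)=\gamma^{-n}f\big(o+(y-o)/\gamma\big).$$

**Lemma 4.2.** *Let $K$ be $(m,\delta)$-good, with $e^{-m}\le\delta\le1/2$.*

*(a) Outside a set of $\nu_K$-measure $3\delta$, we have $v\le e^{Cm}\bar v(K)$.*

*(b) Let $N\ge\max(1,n,m/\gamma)$. For $x$ outside a set of $\nu_K$-measure $7\delta$, the point $y=Y(x)$ satisfies, for every center $o$,*
$$\frac{f_\nu(y)}{q_o(y)}\le m^2(C\gamma^3)^N\,\frac{\|f\|_\infty}{f(o)} .$$

*Proof.* Write $\bar v=\bar v(K)$, $g=1_{K'}|P|^2$ and $g'=|F-1_{K'}P|^2$. Then $v\le2g+2g'$ and $\int g\,d\mu_K\le4\bar v$. Applying (F3) on $K'$ gives $\int g^2d\mu_K\le C^m\bar v^2$. By Cauchy–Schwarz, every measurable set $Q$ satisfies
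$$\nu_K(Q)\le2\delta+C^m\sqrt{\mu_K(Q)} .\tag{4}$$
Part (a) follows from (4) and Markov's inequality.

For part (b), let $f_g$, $f_{g'}$ and $f_1$ be the densities of the images under $Y$ of $g\mu_K$, $g'\mu_K$ and $1_{K'}\mu_K$. We first bound $f_g$ pointwise.

Put $\eta=1/(4\gamma^2)$. Every nonnegative polynomial $h$ of degree at most $2m$ in one variable satisfies
$$h(0)\le12m^2e^{3N}\int_\eta^1h(\lambda)\,d\lambda.\tag{5}$$
Indeed, the Legendre expansion shows that the maximum of $h$ on $[\eta,1]$ is at most $(2m+1)^2$ times its average there. By Chebyshev's growth bound, $h(0)$ exceeds this maximum by a factor of at most $\big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\big)^{2m}\le e^{3m/\gamma}$.

Take $y_0,y_1$ in the interior of $Y(K')$, and put $y_\lambda=(1-\lambda)y_0+\lambda y_1$. Couple uniform points $X_0,X_1$ of the fibers of $K'$ over $y_0,y_1$ as in (F5). The function $h(\lambda)=\mathbb E|P((1-\lambda)X_0+\lambda X_1)|^2$ is a nonnegative polynomial of degree at most $2m$. By convexity of $K'$ and (F5),
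$$f_1(y_0)^{1-\lambda}f_1(y_1)^\lambda h(\lambda)\le f_g(y_\lambda),$$
with equality at $\lambda=0$. Since $f_1\le\|f\|_\infty$, inequality (5) gives
$$f_1(y_1)\,f_g(y_0)\le12m^2e^{3N}\|f\|_\infty\int_\eta^1f_g(y_\lambda)\,d\lambda .$$
Integrate over $y_1$. We have $\int f_1\ge1/2$ and $\int f_g(y_\lambda)\,dy_1\le4\bar v\lambda^{-n}$, so
$$f_g(y_0)\le m^2(C\gamma^2)^N\|f\|_\infty\,\bar v .$$

Now $\bar vf_\nu\le2f_g+2f_{g'}$. Hence the event $f_{g'}(y)>f_g(y)$ has $\nu_K$-measure at most $4\delta$, and outside it
$$f_\nu(y)\le m^2(C\gamma^2)^N\|f\|_\infty.\tag{6}$$

It remains to bound $q_o$ from below. By (F1), the event $f(y)<e^{-u}\|f\|_\infty$ has $\mu_K$-measure at most $2^ne^{-u/2}$. With $u=C(m+N)$, inequality (4) bounds its $\nu_K$-measure by $3\delta$. Outside this event, log-concavity gives
$$q_o(y)\ge\gamma^{-n}f(o)^{1-1/\gamma}f(y)^{1/\gamma}\ge\gamma^{-N}f(o)\,e^{-u/\gamma}\ge\gamma^{-N}e^{-CN}f(o).$$
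Together with (6), this proves (b). ∎

## 5. The Conditional Sampler

A *plan* consists of subspaces $\mathbb R^d=E_0\supseteq E_1\supseteq\dots\supseteq E_p$, factors $\gamma_1,\dots,\gamma_p\ge1$, and a threshold $\Theta>0$. We allow $p=0$.

> **Algorithm 1** (One trial of a plan)
>
> 1. Set $K\leftarrow\Omega$ and $w\leftarrow1$.
> 2. For each $\ell=1,\dots,p$ with $E_\ell\ne E_{\ell-1}$:
>    - Let $Y$ be the orthogonal projection onto $E_{\ell-1}\cap E_\ell^\perp$, and let $n$ be its rank.
>    - Draw independent uniform points $X',X''$ of $K$. Set $o=Y(X')$ and $y=o+\gamma_\ell(Y(X'')-o)$.
>    - If $y\notin Y(K)$, reject and stop.
>    - Multiply $w$ by $\gamma_\ell^{\,n}\,\mathrm{vol}(K\cap\{Y=y\})\,/\,\mathrm{vol}(K\cap\{Y=Y(X'')\})$.
>    - Set $K\leftarrow K\cap\{Y=y\}$.
> 3. Draw $x$ uniformly from $K$. Accept it with probability $\min(1,v(x)w/\Theta)$.

The *yield* of a plan is $\Theta$ times its acceptance probability.

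**Correctness of the algorithm.** In the notation of Section 4.2, round $\ell$ draws a center $o_\ell\sim f_\ell$, draws $y_\ell\sim q_{o_\ell}$, and multiplies $w$ by $f_\ell(y_\ell)/q_{o_\ell}(y_\ell)$.

Compare this with the following *reference law*. Draw $x\sim\mu$. This determines the slices $K_\ell=\Omega\cap(x+E_\ell)$, the marginals $f_\ell$ of $K_{\ell-1}$, and the projections $y_\ell$ of $x$. Then draw the centers $o_\ell\sim f_\ell$ independently.

By convexity, $q_{o_\ell}>0$ wherever $f_\ell>0$. So $w$, set to zero on early rejections, is the density of the reference law with respect to the law of the trial. For every set $Q$ it follows that
$$\Theta\cdot\mathbb P(\text{accept},\,x\in Q)=\mathbb E[1_Q(x)\min(\Theta,vw)]\le\int_Qv\,d\mu,\tag{7}$$
$$\text{yield}\ge\mathbb E[vw;\ vw\le\Theta]=z-\mathbb E_{\rm ref}[v;\ vw>\Theta].\tag{8}$$
By (7), the yield of any plan is at most $z$. If it is at least $(1-\varepsilon)z$, then an accepted point is within total variation distance $\varepsilon$ of $v\mu/z$. It remains to find a plan with nearly full yield and a moderate threshold.

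**Theorem 5.1.** *Let $L$ be $\kappa$-regular, let $\varepsilon\in(0,1/2)$, let $\zeta\in[z,1]$, and put $W=\log(1/\zeta)$. Given $k,\varepsilon,\zeta$ and the data in (1), one can generate in polynomial time a random list of $O(\log(W+2))$ plans, all with threshold*
$$\Theta=M\zeta,\qquad M\le\big(k(W+2)/\varepsilon\big)^C,$$
*such that with probability at least $1/2$ one of them has yield at least $z-\varepsilon\zeta$.*

Note that $M$ does not depend on $d$. For the proof, let $r_0$ be a large constant and set
$$r=\big\lceil r_0+2\log\big(k(W+1)/\varepsilon\big)\big\rceil,\qquad\delta=e^{-r},\qquad A=W/r.$$
We take $M=e^{Cr}$. By (8), it suffices to show $\mathbb E_{\rm ref}[v;\ vw>M\zeta]\le\varepsilon\zeta$ for one plan in the list.

### 5.1. Proof of Theorem 5.1 for Light Tails

Let $A_0$ be a large constant. If $A<A_0$, the plan with $p=0$ works, because $v\le1\le e^{A_0r}\zeta$. Assume that $A\ge A_0$.

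Let $t_0$ be the largest power of two with $T(t_0)\ge e^{-W/2}$. We have $T(1)\ge1/2$ and $T(2\kappa^i)\le2^{-2^i}$, so there are only $O(\log W)$ possible values of $t_0$. The list contains one plan for each value, and we analyze the plan for the correct one.

Rescale lengths, and with them the $a_j$, so that $t_0=1$. Put $t_*=2\kappa^3$. The light tail condition and (3) give
$$T(t_*)\le e^{-4W},\qquad z(t)\le e^{-W/2}\ \text{ for some }t\ge1 .$$
Thus Lemma 3.2 applies with $u=W/2$.

**The plan.** Let $B_*$ be a large integer constant and $C_2$ a large constant. Define $B_p=B_*$ and $B_{\ell-1}=B_\ell^2$, where $p$ is the least integer for which $B_0\ge e^{C_2r}$. Then $p=O(\log r)$ and $\sum_{\ell=0}^p\log B_\ell=O(r)$. Put $m_\ell=B_\ell\,r$. For $\ell\ge1$, put
$$s_\ell=B_\ell^{1/2}A^{-2}e^{-4A/B_\ell},\qquad n_\ell=\big\lceil d(s_\ell)+rB_\ell^{-1/8}\big\rceil,\qquad\gamma_\ell=B_\ell^3 .$$
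Let $E_\ell$ be the intersection of $E_{\ell-1}$ with the random subspace of Lemma 4.1 for $s=s_\ell$ and $n=n_\ell$.

Round $\ell$ will lose a factor $B_\ell^{O(n_\ell)}$. The next lemma bounds the product of these losses.

**Lemma 5.2.** *We have $\sum_{\ell=1}^pn_\ell\log B_\ell=O(r)$, and $n_\ell\le4W$ for every $\ell$.*

*Proof.* Let $C_3=33C_1$. We claim that $\sum_\ell d(s_\ell)\log B_\ell\le C_3r$. Both assertions follow from this claim, because $\sum_\ell B_\ell^{-1/8}\log B_\ell=O(1)$, $\sum_\ell\log B_\ell=O(r)$, and $A_0$ is large.

Suppose the claim fails. Choose $\theta\in(0,1)$ so that the numbers $\theta_{\ell j}=\theta\min(1,a_j^2/s_\ell)$ satisfy $\sum_{\ell,j}\theta_{\ell j}\log B_\ell=C_3r$. Put $b_j^2=\max_\ell B_\ell^{1/8}\theta_{\ell j}$.

If this maximum is attained at $\ell$, then $b_j^2/a_j^2\le A^2B_\ell^{-3/8}e^{4A/B_\ell}$. Since $\sum_{\ell,j}\theta_{\ell j}\le C_3r$,
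$$\sum_jb_j^2\log_+\frac{b_j^2}{a_j^2}\le C_3r\max_\ell B_\ell^{1/8}\Big(3\log_+\frac{A^{2/3}}{B_\ell^{1/8}}+\frac{4A}{B_\ell}\Big)\le C_3W\big(3A^{-1/3}+4B_*^{-7/8}\big).$$
This is at most $W/16$ when $A_0$ and $B_*$ are large. Lemma 3.2 therefore gives $\sum_j\log(1+b_j^2)\le C_1r$.

For the opposite bound, write $y_\ell=B_\ell^{1/8}\ge4$, so that $y_{\ell-1}=y_\ell^2$. For every $x\ge0$,
$$\sum_\ell\min(1,x/y_\ell)\log y_\ell\le4\log(1+x).$$
Indeed, the terms with $y_\ell\le x$ form a geometric progression with sum at most $2\log(1+x)$. The other terms at least halve each time $y_\ell$ is squared, and the largest is at most $\log(1+x)$. Since $\theta_{\ell j}\le\min(1,b_j^2/y_\ell)$, we obtain
$$C_3r\le32\sum_j\log(1+b_j^2)\le32C_1r,$$
a contradiction. ∎

**Lemma 5.3.** *With probability at least $1/2$ over the subspaces, the following holds for every $\ell=0,\dots,p$. The integral of $v\,d\mu$ over the slices parallel to $E_\ell$ that are not $(m_\ell,\delta)$-good is at most $\delta\zeta$.*

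*Proof.* We find radii $R_\ell$ such that
$$\mathbb E_{X\sim\mu}\,e_{R_\ell}\big(\Omega\cap(X+E_\ell)\big)\le e^{-4W},\qquad\big(2et_*R_\ell^2/m_\ell\big)^{m_\ell}\le e^{-4W}.\tag{9}$$

For $\ell\ge1$, apply Lemma 4.1 with $u=4W$ and $\beta=B_\ell^{-1/16}$. The failure probabilities sum to at most $1/2$ when $B_*$ is large. The resulting radius satisfies
$$R_\ell^2=CB_\ell^{3/16}W^2s_\ell/n_\ell\le CB_\ell^{13/16}\,r\,e^{-4A/B_\ell}.$$
For large $B_*$ this gives $2et_*R_\ell^2/m_\ell\le e^{-4A/B_\ell}$, and (9) follows.

For $\ell=0$, Markov's inequality and (F2) give the first part of (9) with $R_0^2=CW^2\sum_ja_j^2$. By Lemma 3.2, $R_0^2\le Ce^{(C_1+2)r}$. For large $C_2$ we have $m_0\ge\max(2e^2t_*R_0^2,4W)$, which gives the second part.

Given a slice $K$ parallel to $E_\ell$, let $K'$ be its intersection with the ball attaining $e_{R_\ell}(K)$. Let $P$ be the polynomial of (2) at the center of this ball, with $m=m_\ell$. Then
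$$\int|F-1_{K'}P|^2d\mu_K\le\Delta(K):=e_{R_\ell}(K)+2e^{-4W}.$$
If $\Delta(K)\le\delta\bar v(K)$, then $\mu_K(K')\ge1-\delta$ and $K$ is good. The remaining slices have $\bar v(K)<\Delta(K)/\delta$. By (9), they contribute at most $3e^{-4W}/\delta\le\delta\zeta$ to $\int v\,d\mu$. ∎

**Completing the proof.** Fix subspaces for which Lemma 5.3 holds. Under the reference law, the weight telescopes:
$$v(x)\,w=z\cdot\prod_\ell\frac{f_{\nu,\ell}(y_\ell)}{q_{o_\ell}(y_\ell)}\cdot\frac{v(x)}{\bar v(K_p)}.$$
Here the product runs over the rounds that are performed, and $f_{\nu,\ell}(y_\ell)=f_\ell(y_\ell)\,\bar v(K_\ell)/\bar v(K_{\ell-1})$ is the density $f_\nu$ of Section 4.2 for $K=K_{\ell-1}$.

We measure exceptional events by $\mathbb E_{\rm ref}[v;\,\cdot\,]$. This measure has total mass $z\le\zeta$, and under it the conditional law of $x$ given $K_\ell$ is $\nu_{K_\ell}$. We discard four kinds of event.

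1. Some $K_\ell$ is not $(m_\ell,\delta)$-good. This has mass at most $(p+1)\delta\zeta$.
2. Some $K_{\ell-1}$ is good, but the bound of Lemma 4.2(b) fails with $N=2n_\ell$. This choice of $N$ is allowed, since the projection has rank at most $2n_\ell$ and $m_{\ell-1}/\gamma_\ell=r/B_\ell\le n_\ell$. The mass is at most $7p\delta\zeta$.
3. The slice $K_p$ is good, but the bound of Lemma 4.2(a) fails. This has mass at most $3\delta\zeta$.
4. The product $\prod_\ell\|f_\ell\|_\infty/f_\ell(o_\ell)$ exceeds $\delta^{-2}\prod_\ell16^{n_\ell}$. Given $x$, its square root has mean at most $\prod_\ell4^{n_\ell}$ by (F1). So this event has mass at most $\delta\zeta$.

The total is at most $8(p+1)\delta\zeta$, which is at most $\varepsilon\zeta$ when $r_0$ is large. Outside these events,
$$v(x)\,w\le z\,e^{Cm_p}\,\delta^{-2}\prod_{\ell=1}^pm_{\ell-1}^2\,(CB_\ell^9)^{2n_\ell}\le e^{Cr}\zeta .$$
The last step uses Lemma 5.2, $m_p=B_*r$, and $\sum_\ell\log m_\ell=O(r+\log^2r)=O(r)$. ∎

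### 5.2. Proof of Theorem 5.1 for Heavy Tails

Here the plan with $p=0$ works. This is clear if $\zeta\ge e^{-6}$. Otherwise, rescale lengths so that $T(1)\ge e^6\zeta>T(2)$. Then $T(1)\le\kappa e^6\zeta$. By (3) and Lemma 3.2 with $u=6$, we have $\sum_ja_j^2\le e^{C_1r}$.

Take $m=\lceil\log_2\kappa\rceil+1$. The heavy tail condition gives
$$\mathbb E[\tau^m;\ \tau<1]\le\sum_{i\ge0}2^{-im}\kappa^{i+1}T(1)\le2\kappa T(1).$$
So (2), with $t_*=1$ and $o=0$, gives $|F(x)-P(x)|^2\le C\zeta(1+|x|^{2m})$.

By (F2), $\int|x|^{4m}d\mu\le C(\sum_ja_j^2)^{2m}$. Hence $\|F-P\|_4\le e^{Cr}\sqrt\zeta$, where norms are taken with respect to $\mu$. By (F3),
$$\|P\|_4\le C\|P\|_2\le C\big(\sqrt z+\|F-P\|_2\big).$$
Therefore $\int v^2d\mu=\|F\|_4^4\le e^{Cr}\zeta^2$. It follows that $\int_{v>M\zeta}v\,d\mu\le e^{Cr}\zeta/M$. This is at most $\varepsilon\zeta$ once the constant in the exponent of $M$ is large enough. ∎

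### 5.3. Analyzing the Running Time

We now prove Theorem 1.2, working again in the original unit of length.

**A lower bound on $z$.** In each direction, a convex body lies within $d+1$ standard deviations of its centroid (Kannan et al., 1995). Thus $a_1\ge1/((d+1)D)$. By (3), $z(t)\le2z$ for some $t\ge1$. The conclusion of Lemma 3.2 is false for $b_1^2=(2k)^{C_1}$ and $b_2=\dots=b_d=0$. So its hypotheses fail for $u=\log(1/(2z))$, which gives
$$\log(1/z)\le C(2k)^C\log(dD).\tag{10}$$

**Finding a plan.** Assume $\varepsilon\le1/24$, and start with $\zeta=1$. We maintain the invariant $\zeta\ge z$. Generate logarithmically many independent lists from Theorem 5.1. Estimate the yield of each plan within $\varepsilon\zeta$, using $M^2\varepsilon^{-2}$ trials up to a logarithmic factor. Select the plan with the largest estimate $\hat z$.

Except with a probability that can be made as small as any inverse polynomial, we have $z-2\varepsilon\zeta\le\hat z\le z+\varepsilon\zeta$, and the selected plan has yield at least $z-3\varepsilon\zeta$. There are two cases.

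- If $\hat z<\zeta/3$, then $z\le\zeta/2$. We halve $\zeta$ and repeat.
- Otherwise $z\ge\zeta/4$. Then $|\hat z-z|\le8\varepsilon z$, and the selected plan has yield at least $(1-12\varepsilon)z$. It accepts with probability at least $1/(8M)$. By (7), its output is within distance $12\varepsilon$ of the conditional distribution.

By (10), both $M$ and the number of halvings are polynomial. So polynomially many trials suffice.

**Implementing a trial.** Suppose a convex body is given by a membership oracle and a known inner ball. It can be sampled within distance $\eta$, and its volume can be estimated within a factor $1\pm\eta$ with failure probability $\eta$. The time is polynomial in $d$, $1/\eta$ and the logarithm of the ratio of its radii (Dyer et al., 1991; Kannan et al., 1997). We must therefore supply an inner ball for each slice.

Suppose the current slice $K$ contains a known ball of radius $\rho$ about $x_1$ in its affine hull. Put $\eta'=\eta2^{-d}/(2d)$. Minimize the gauge of $K$ about $x_1$ over the fiber $\{Y=y\}$, to accuracy $\eta'$, by the ellipsoid method (Grötschel et al., 1988). If we find a point of gauge at most $1-\eta'$, the new slice contains a ball of radius $\eta'\rho$ about it. Otherwise we reject. We treat the fiber over $Y(X'')$ in the same way.

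This causes an extra rejection only if $y$ or $Y(X'')$ lies in $Y(K)$ but outside its homothetic copy of ratio $1-2\eta'$ about $Y(x_1)$. That shell has volume at most $2d\eta'\,\mathrm{vol}\,Y(K)$, and both points have density at most $\|f\|_\infty$. Moreover $\|f\|_\infty\mathrm{vol}\,Y(K)\le2^d$, because every fiber over a suitable half-size copy of $Y(K)$ contains a half-size copy of the largest fiber. So an extra rejection has probability at most $2\eta$ per round. After $p$ rounds, $\log(1/\rho)$ is still polynomial.

A relative error $O(p\eta)$ in $w$ changes the acceptance probability by $O(p\eta)$. Thus each implemented trial can be coupled to an exact one with failure probability $O((p+1)\eta)$. We take $\eta$ inverse polynomially small, apply a union bound over all trials, and divide $\varepsilon$ by a constant. This proves Theorem 1.2, and with it Theorem 1.1. ∎

## 6. Normalizing Constants and Uniform Proposals

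*Proof of Corollary 1.3.* Let $I_j=\int\det_L(x_1,\dots,x_j)\,d\mu^{\otimes j}$, with $I_0=1$. By Mercer's theorem and Cauchy–Binet, $I_j/j!$ is the $j$-th elementary symmetric function of the eigenvalues. Every set of $j+1$ indices contains an index that is at least $j$. Hence $I_{j+1}\le(j+1)\Lambda_jI_j$.

Draw from the $(j+1)$-DPP and delete a random point. The remaining set $S$, in random order, has density $\det_L(S)\,z_S/I_{j+1}$, so $\mathbb E[1/z_S]=I_j/I_{j+1}$. Also $z_S\ge\Lambda_j$ (Rezaei & Oveis Gharan, 2019, proof of Lemma 5.1). Thus $1/z_S$ is at most $j+1$ times its mean.

By Hoeffding's inequality and Theorems 1.1 and 1.2, polynomially many samples estimate every ratio $I_j/I_{j+1}$ with $j<k$ within a factor $1\pm\varepsilon/(10k)$, with overall probability at least $3/4$. The product of these ratios is $1/I_k$. ∎

*Proof of Proposition 1.4.* For small $\rho,\eta>0$, take the cone
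$$\Omega=\{(\rho t,\ \eta ty):0\le t\le1,\ y\in\mathbb R^{d-1},\ |y|\le1\}.$$
Under $\mu$, the coordinate $t$ has density $d\,t^{d-1}$, so $\mu(t<1/2)=2^{-d}$.

Let $V(t)=\prod_{i<j}(t_i-t_j)$. Expanding $e^{\rho^2t_it_j}$ in a power series and applying Cauchy–Binet gives, uniformly over $k$-tuples in $\Omega$,
$$\det{}_L=\rho^{k(k-1)}\Big(\frac{V(t)^2}{\prod_{j<k}j!}+O\big(\rho^2k\,e^k(k!)^2\big)\Big)+O(k\cdot k!\,\eta^2).$$
The integral of $V(t)^2\prod_it_i^{d-1}$ is at least $e^{-\mathrm{poly}(k)}$, as one sees by restricting the $t_i$ to separated subintervals of $[1/2,1]$. So we can take $\rho=e^{-\mathrm{poly}(k)}$ and $\eta=\rho^{k^2}$ such that, under the $k$-DPP, $(t_1,\dots,t_k)$ is within distance $0.01$ of the law with density proportional to $V(t)^2\prod_it_i^{d-1}$. For this cone, $\log D\le\mathrm{poly}(d)$.

The integral of $V^2$ over $[a,1]^k$ is proportional to $(1-a)^{k^2}$. Comparing $a=1/2$ with $a=1/4$, the probability under this law that all $t_i\ge1/2$ is at most
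$$(2/3)^{k^2}4^{dk}=(64/81)^{4d^2}<0.03 .$$
An algorithm with error at most $1/4$ must therefore output a point with $t<1/2$ with probability more than $1/2$. Such a point occurs among $N$ uniform samples with probability at most $N2^{-d}$. ∎

## 7. Conclusion and Future Directions

For regular radial kernels on convex bodies, every step of the Gibbs sampler can be simulated in polynomial time, however concentrated the spectrum is. This answers the question of Rezaei and Oveis Gharan for these kernels and domains.

The exponents in our bounds are large, and we make no claim of practical speed. Our dependence on the error is polynomial in $1/\varepsilon$, whereas the mixing time of the chain is logarithmic in $1/\varepsilon$, and it would be interesting to close this gap. It also remains open whether Theorem 1.1 holds for every translation-invariant kernel. The obstacle is Lemma 3.2, since a general such kernel need not force the domain to have few wide directions.
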